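\documentclass{elsarticle}

\usepackage{mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tot}{\mathrm{tot}}

\begin{document}

\begin{frontmatter}

\title{Optimal renovation (Option 1) in the $M/D/1$ queue\\ of infinite or large capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many renovation laws lead to the same loss probability. We ask which of them gives the shortest queue in the $M/D/1$ system with renovation under Option~1 of Konovalov and Razumchik. For infinite capacity and any load, the law concentrated on two adjacent integers stochastically minimizes the number in the system, and it is the only stable law that does so. It also minimizes the mean waiting time of the served customers. Total renovation maximizes both characteristics. For finite capacity $N$ the two-point law is still the unique minimizer of any given moment, provided $N$ exceeds a threshold depending on the load, the loss probability and the moment. In these cases tuning reduces to one scalar equation.
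\end{abstract}

\end{frontmatter}

\section{System description}

A single server with a queue of capacity $N\le\infty$ is fed by a Poisson flow of rate $\lambda$. Every service lasts $d>0$, the discipline is FCFS, and arrivals to a full queue are lost. The load $\rho=\lambda d$ may exceed one.

Renovation follows \textit{Option 1} of \cite{KR17}. At each service completion a number $R$ is drawn, independently of the past, from the \textit{renovation law} $q_k=\Prob\{R=k\}$, $0\le k\le\infty$. If $i\ge1$ customers are waiting, the first $\min(R,i-1)$ of them are lost and the next one enters the server. Two kinds of laws will play a special role:
\begin{itemize}
\item[--] a law is \textit{regular} if $q_k+q_{k+1}=1$ for some finite $k$;
\item[--] a law is \textit{total} if $q_0+q_\infty=1$. This is the original renovation of \cite{Kreinin}, except that one customer is spared.
\end{itemize}

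Suppose that the loss probability $\pi$ is prescribed. This is only one condition on the whole sequence $q_k$. Is it better to spend the permitted losses in frequent small removals, in rare large ones, or in some mixture of the two? We show that for $N=\infty$ the regular law is the best and the total law is the worst, in the sense of stochastic order (Theorem~\ref{th1}). For a fixed $\pi$ and a fixed moment of the number in the system, the regular law is also exactly optimal for all large finite $N$ (Theorem~\ref{th2}).

Stationary characteristics under a given renovation law were computed for various systems in \cite{KR17,Kreinin,ZP,Z,KR18,KR23}. In the comparison with RED in \cite{KR17} the law is chosen by numerical search, and we know of no earlier result which identifies an optimal one. The closest results are those of the type ``determinism minimizes delay'' \cite{Rogozin,Hajek,MS}. For $N=\infty$ they imply that the regular law minimizes the embedded queue length in the increasing convex order among the laws with a given $\E R$. But $\E R$ counts requested removals rather than actual ones. It does not determine $\pi$, and for total renovation it is infinite. Moreover, under a constraint on the mean, determinism need not give stochastic order \cite{Whitt}. Here the constraint is nonlinear in $q_k$ and a different argument is needed.

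As in \cite{KR17}, we write $\beta_i=e^{-\rho}\rho^i/i!$ and $B_i=\sum_{k>i}\beta_k$. For $i<0$ we put $\beta_i=0$ and $B_i=1$. By $\cG$ we denote the class of nonnegative nondecreasing functions on $\{0,1,\dots\}$ of at most polynomial growth.

\section{Embedded Markov chain}

\subsection{Stationary distribution and loss probability}

Let $W_n$ be the number of customers left waiting when the $n$th service begins. Put $T=R+1$ and let $A$ have the distribution $\{\beta_i\}$. Then
\begin{equation}
\label{lindley}
W_{n+1}=\bigl(\min(N,W_n+A)-T\bigr)^+,
\end{equation}
with independent copies of $A$ and $T$ at each step. We write $W$ for the stationary version, $Y=\min(N,W+A)$ and $w=\Prob\{W=0\}$. The variables $W$, $A$, $T$ appearing in one expression are taken independent, and we do not distinguish between $T$ and its law.

A service is followed by an idle period with probability $\Prob\{Y=0\}=\beta_0w$. Thus on average $\rho+\beta_0w$ customers arrive per one served customer. For the loss probability and the probability $P_0$ of the empty system this gives
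\begin{equation}
\label{loss}
\pi=1-\frac{1}{\rho+\beta_0w},\qquad P_0=\frac{\beta_0w}{\rho+\beta_0w}.
\end{equation}
So prescribing $\pi$ is the same as prescribing $w$, and it also fixes $P_0$. Let $L$ be the time-stationary number in the system. Let $A^e$ be the number of arrivals during a time uniformly distributed on $[0,d]$. By conditioning on the elapsed service time we get
\begin{equation}
\label{timeav}
\E f(L)=P_0f(0)+(1-P_0)\E g(W),\qquad g(x)=\E f\bigl(1+\min(N,x+A^e)\bigr).
\end{equation}

When $N=\infty$ we allow in (\ref{lindley}) any law of $T$ on the compact set
$$
\cT=\{-1,0,1,\dots,\infty\}.
$$
The values $-1$ and $0$ serve only for the proof. Call $T$ \textit{stable} if $\E T>\rho$, and let $S_n$ be the random walk with steps $A-T$. For $N=\infty$ relation (\ref{lindley}) is Lindley's recursion. It has a stationary distribution if and only if $T$ is stable. In that case $W$ is distributed as $\sup_{n\ge0}S_n$ and $w>0$, and otherwise the supremum is infinite \cite[Chapter III]{Asmussen}. We write $w_N(T)$ when the arguments matter, and put $w_\infty(T)=0$ for unstable $T$.

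\subsection{Comparison of two laws}

Let $T$ and $T'$ be stable. Denote by $W'_n(x)$ the chain (\ref{lindley}) driven by $T'$ with $W_0'(x)=x$, and by $W'$ its stationary version. For $g\in\cG$ put
$$
v(x)=\sum_{n=0}^\infty\E\bigl[g(W'_n(x))-g(W'_n(0))\bigr],\quad x\ge0,
$$
and $v(x)=0$ for $x<0$. For integer $t$ define
$$
\Phi_g(t)=\E v(Y-t),\qquad \Phi_g(\infty)=0.
$$
Notice that $Y$ is stationary under $T$, whereas $v$ is computed under $T'$. Both $v$ and $\Phi_g$ are linear in $g$. The function $\Phi_g$ for $g(x)=\one\{x\ge1\}$ is denoted by $\Psi$. Identity (\ref{diff}) below is the usual perturbation formula for Markov chains, cf.\ \cite{Schweitzer}.

\begin{lemma}
\label{basic}
{\rm(a)} There are $z>1$ and $K$ such that $\E z^{A-T'}<1$ and $0\le\Phi_g(t)\le Kz^{-t}$ for all integers $t$. We have $\Psi(t)>\Psi(t+1)$ for $-1\le t<N$, and
\begin{gather}
\label{poisson}
v(x)=g(x)-\E g(W')+\E v\bigl(\min(N,x+A)-T'\bigr),\quad x\ge0,\\
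\label{diff}
\E g(W)-\E g(W')=\E\Phi_g(T)-\E\Phi_g(T').
\end{gather}

{\rm(b)} Let $N_i\to\infty$, where $N_i=\infty$ is allowed, and let $T^{(i)}\to T$ weakly on $\cT$. Then $w_{N_i}(T^{(i)})\to w_\infty(T)$, whether or not $T$ is stable. Suppose in addition that $T'^{(i)}\to T'$, that $T$ and $T'$ are stable, and that functions $g_i\in\cG$ with a common polynomial bound converge pointwise to $g$. Then $\E g_i(W^{(i)})\to\E g(W)$ and $\Phi^{(i)}_{g_i}\to\Phi_g$ uniformly on $\cT$, the limits being computed for $N=\infty$.
\end{lemma}

\begin{proof}
(a) By stability there are $z>1$ and $r<1$ such that $\E z^{2(A-T)}$ and $\E z^{2(A-T')}$ are less than $r^2$. Then $\E z^{A-T}$ and $\E z^{A-T'}$ are less than $r$. Iterating $z^{2W_{n+1}}\le1+z^{2(W_n+A-T)}$ from the empty state gives $\E z^{2W}\le1/(1-r^2)$, and likewise for $W'$.

Drive $W'_n(x)$ and $W'_n(0)$ by the same variables. They are ordered, and they coincide once the former has visited $0$. Until then $0<W_n'(x)\le x+S'_n$, where $S'_n$ is the walk with steps $A-T'$. Hence
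\begin{equation}
\label{coupling}
\Prob\{W'_n(x)\ne W'_n(0)\}\le z^xr^n,
\end{equation}
and the $n$th term of $v(x)$ lies between $0$ and a constant times $z^xr^n$. Thus $v(x)=O(z^x)$, which gives the bound on $\Phi_g$.

The same coupling shows that $v$ is nondecreasing. For $g(x)=\one\{x\ge1\}$ we have $v(1)-v(0)\ge1$, so $\Psi(t)-\Psi(t+1)\ge\Prob\{Y=t+1\}>0$.

The series for $v(x)-\E v(W'_1(x))$ telescopes to $g(x)-\E g(W')$, which is (\ref{poisson}). Put $x=W$ in (\ref{poisson}) and take expectations. Since $\E v(W)=\E v(Y-T)=\E\Phi_g(T)$, we obtain (\ref{diff}).

(b) The $n$-step transition probabilities converge for every fixed $n$. If $T$ is stable, the same $z$ and $r$ serve for all large $i$. Then (\ref{coupling}), applied to $T^{(i)}$, shows that the chains started at $0$ approach stationarity uniformly in $i$. So $W^{(i)}\to W$ in distribution. The bounds of part (a) are uniform in $i$ too. By dominated convergence $\E g_i(W^{(i)})$, $v^{(i)}(x)$ and $\Phi^{(i)}_{g_i}(t)$ converge, and the bound $Kz^{-t}$ makes the last convergence uniform on $\cT$.

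If $T$ is unstable, we use monotonicity: $w_{N_i}(T^{(i)})$ does not exceed the $n$-step probability of going from $0$ to $0$. As $i\to\infty$ this probability tends to $\Prob\{\max_{k\le n}S_k\le0\}$, which vanishes as $n\to\infty$.
\end{proof}

\section{Infinite capacity}

\subsection{Number in the system}

In this section $N=\infty$. By (\ref{loss}) the loss probability of any stable law lies between
$$
\pi_-=\max\left(0,1-\frac1\rho\right)\quad\text{and}\quad\pi_+=1-\frac1{\rho+\beta_0}.
$$
The endpoints can be reached only with $q_0=1$ or $q_\infty=1$, so they leave nothing to choose.

\begin{theorem}
\label{th1}
Let $N=\infty$, $\rho>0$ and $\pi_-<\pi<\pi_+$. Exactly one stable regular law and exactly one stable total law have the loss probability $\pi$. For every stable renovation law with this loss probability and for all $n$,
\begin{gather*}
\Prob\{W^{\reg}\ge n\}\le\Prob\{W\ge n\}\le\Prob\{W^{\tot}\ge n\},\\
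\Prob\{L^{\reg}\ge n\}\le\Prob\{L\ge n\}\le\Prob\{L^{\tot}\ge n\}.
\end{gather*}
If the law is not regular, the lower bound is strict for all $n\ge2$ in the first line and for all $n\ge3$ in the second.
\end{theorem}

The proof goes as follows. We add a Lagrange multiplier for the constraint on $w$ to (\ref{diff}), and try to choose it so that the resulting function $\Phi$ is minimal on the support of $T'$. Instead of doing this for the regular law at once, we move $T'$ along a path of laws with the same loss probability. A convexity property of the Poisson probabilities lets the minimum follow $T'$. It does so until either $T'$ becomes regular or the minimum reaches the level $\Phi(\infty)=0$, and both outcomes turn out to be sufficient.

We start with the path. Let $w\in(0,1)$ correspond to $\pi$ by (\ref{loss}). For real $u\ge-1$ let $\langle u\rangle$ be the law on $\{\lfloor u\rfloor,\lceil u\rceil\}$ with mean $u$. By Lemma~\ref{basic}(b) the function $w_\infty(\langle u\rangle)$ is continuous, vanishes for $u\le\rho$ and tends to $1$ as $u\to\infty$. By (\ref{diff}), applied to $\Psi$, it is strictly increasing for $u>\rho$. Therefore the equation
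\begin{equation}
\label{tune}
w_\infty(\langle u\rangle)=w
\end{equation}
has a unique root $u^*$, and $\pi>\pi_-$ gives $u^*>\max(1,\rho)$. This root defines the regular law.

For $-1\le u\le u^*$ consider the law which equals $\langle u\rangle$ with probability $\theta$ and $\infty$ otherwise. Under this law $\Prob\{W>0\}=\E[\theta^\tau;\tau<\infty]$, where $\tau$ is the first time at which the walk with steps $A-\langle u\rangle$ is positive. As $\theta$ goes from $0$ to $1$, this expression increases strictly and continuously from $0$ to $1-w_\infty(\langle u\rangle)\ge1-w$. So it equals $1-w$ for a unique $\theta=\theta_u$. Denote the resulting law by $T_u$.

The laws $T_u$ are stable. By uniqueness and Lemma~\ref{basic}(b) they depend continuously on $u$. We have $\theta_u=1$ only for $u=u^*$. The law $T_1$ is the total law of the theorem.

\subsection{Poisson probabilities}

Put $\eta_t=\beta_t/B_t$ for $t\ge-1$. The next lemma is a consequence of the total positivity of the Poisson distribution \cite{Karlin}. We verify it directly.

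\begin{lemma}
\label{tp}
Let $s\ge0$ and $j\ge1$, and let $t$ run over the integers $t\ge-1$.

{\rm(a)} The sequence $\eta_t$ is strictly increasing, $\beta_{t-s}/B_t$ is nondecreasing and $B_{t+j}/B_t$ is nonincreasing.

{\rm(b)} As functions of $\eta_t$, the ratio $\beta_{t-s}/B_t$ is convex and the ratio $B_{t+j}/B_t$ is strictly convex.
\end{lemma}

\begin{proof}
(a) For $t\ge s$ each term of $B_t/\beta_{t-s}=\sum_{k\ge1}\beta_{t+k}/\beta_{t-s}$ strictly decreases in $t$, and for $t<s$ we have $\beta_{t-s}=0$. Finally, $B_{t+j}/B_t=\prod_{k=1}^j(1+\eta_{t+k})^{-1}$.

(b) Let $[a_i,b_i,c_i]$ denote the determinant with rows $(a_i,b_i,c_i)$, $i=t,t+1,t+2$. The second divided difference of $h_i/B_i$ with respect to $\eta_i$ has the sign of $[B_i,\beta_i,h_i]$. Since $\beta_{n-1}=n\beta_n/\rho$ for all integers $n$, Vandermonde's formula gives
$$
[\beta_{i-s_1},\beta_{i-s_2},\beta_{i-s_3}]
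=\rho^{-3}(s_2-s_1)(s_3-s_1)(s_3-s_2)\prod_{k=1}^3\beta_{t+2-s_k}.
$$
Consequently
\begin{align*}
[B_i,\beta_i,\beta_{i-s}]&=\sum_{k\ge1}[\beta_{i+k},\beta_i,\beta_{i-s}]\ge0,\\
[B_i,\beta_i,B_{i+j}]&=\sum_{1\le k\le j<l}[\beta_{i+k},\beta_i,\beta_{i+l}]>0.\qedhere
\end{align*}
\end{proof}

\subsection{Lagrange function}

Fix a law $T$ on $\cT$ with $w_\infty(T)=w$, and a function $g\in\cG$ which is not constant on $\{1,2,\dots\}$. For $u\in[-1,u^*]$ and real $\kappa$ take $T'=T_u$ and put
$$
\Phi=\Phi_g-\kappa\Psi.
$$
From now on $v$ corresponds to the function $g(x)-\kappa\one\{x\ge1\}$, so that $\Phi(t)=\E v(Y-t)$. Let $G(u)$ be the stationary mean of $g$ under $T_u$. Since $T$ and $T_u$ have the same $w$, identity (\ref{diff}) gives, for every $\kappa$,
\begin{equation}
\label{lagr}
\E g(W)-G(u)=\E\Phi(T)-\E\Phi(T_u).
\end{equation}

Introduce three quantities:
$$
\varphi(s)=\E v(W-s),\qquad \delta_j=\varphi(-j-1)-\varphi(-j),\qquad D(t)=\Phi(t-1)-\Phi(t),
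$$
with $D(\infty)=0$. They satisfy two relations, one governed by $T$ and the other by $T_u$:
\begin{align}
\label{right}
\varphi(s)&=\E\Phi(s+T),&&s\ge0,\\
\label{left}
\delta_j&=\E\bigl[g(W+j+1)-g(W+j)\bigr]+\E D(T_u-j),&&j\ge1.
\end{align}
The first holds because $W$ is distributed as $(Y-T)^+$ and $v(x)=0$ for $x\le0$. The second is the difference of (\ref{poisson}) at $x=W+j+1$ and $x=W+j$. Both points are positive, so the terms with $\kappa$ cancel.

Further, $\Phi(t)=\E\varphi(t-A)$. We split this expectation according to whether $A>t$, and in that case write $\varphi(t-A)=\varphi(-1)+\sum_{j\ge1}\delta_j\one\{A>t+j\}$. For any constant $m$ we get
\begin{equation}
\label{repr}
\frac{\Phi(t)-m}{B_t}=\varphi(-1)-m+\sum_{j\ge1}\delta_j\frac{B_{t+j}}{B_t}
+\sum_{s\ge0}\bigl(\varphi(s)-m\bigr)\frac{\beta_{t-s}}{B_t}.
\end{equation}

\begin{lemma}
\label{shape}
Suppose that $\Phi$ is nonincreasing on $\{-1,\dots,\lceil u\rceil\}$.

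{\rm(a)} If $m=\min_{\cT}\Phi$, then $(\Phi(t)-m)/B_t$ is a strictly convex function of $\eta_t$.

{\rm(b)} If $c\ge-1$ is an integer with $\Phi(c)=0$ and $\Prob\{T\ge c\}=1$, then $\Phi(t)\le0$ for all $t\ge c$.
\end{lemma}

\begin{proof}
First we show that all $\delta_j$ are nonnegative and that not all of them vanish. For $t\le-1$ relation (\ref{left}) gives
$$
D(t)=\E\delta_{A-t}\ge\E D(t-A+T_u).
$$
The finite values of $t-A+T_u$ do not exceed $\lceil u\rceil$. Take $z$ from Lemma~\ref{basic}(a) and let
$$
M=\sup_{t\le\lceil u\rceil}z^t\max(-D(t),0)<\infty.
$$
By assumption only $t\le-1$ contribute to the supremum. Hence $M\le M\,\E z^{A-T_u}$, that is $M=0$. Now (\ref{left}) gives
$$
\delta_j\ge w\,[g(j+1)-g(j)]\ge0,
$$
and the middle term is positive for some $j\ge1$.

(a) By (\ref{right}) we have $\varphi(s)\ge m$ for $s\ge0$. It remains to apply Lemma~\ref{tp}(b) to (\ref{repr}).

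(b) Let $H=\max_{c\le t\le\infty}\Phi(t)\ge0$. By (\ref{right}), $\varphi(s)\le H$ for $s\ge0$. Take $m=0$ in (\ref{repr}) and subtract its value at $c$ from its value at $t\ge c$. By Lemma~\ref{tp}(a),
$$
\frac{\Phi(t)}{B_t}\le\sum_{s\ge0}\varphi(s)\left(\frac{\beta_{t-s}}{B_t}-\frac{\beta_{c-s}}{B_c}\right)
\le H\,\frac{1-B_t}{B_t},
$$
because the brackets are nonnegative. If $H>0$, it is attained at a finite $t$, and there the inequality reads $H\le H(1-B_t)$. This is impossible.
\end{proof}

Call the pair $(u,\kappa)$ \textit{admissible} if $\Phi$ is nonincreasing on $\{-1,\dots,\lceil u\rceil\}$ and
$$
\Phi(\lfloor u\rfloor)=\Phi(\lceil u\rceil)=m,\qquad\text{where } m=\min_{\cT}\Phi.
$$
Here $m\le\Phi(\infty)=0$. Let $Z$ be the set of finite $t\in\cT$ with $\Phi(t)=m$. Every admissible pair has two properties:
\begin{itemize}
\item[(P1)] $Z$ consists of one integer or of two adjacent integers, and $\Phi$ is strictly decreasing on $\{-1,\dots,\min Z\}$;
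\item[(P2)] if $\Prob\{T\ge\min Z\}=1$, then $m<0$.
\end{itemize}
Indeed, $(\Phi(t)-m)/B_t$ is nonnegative and strictly convex in $\eta_t$. So its zeros are adjacent, there are at most two of them, and it strictly decreases up to the first one. Since $B_t$ decreases too, (P1) follows. If $m=0$ in (P2), then Lemma~\ref{shape}(b) gives $\Phi(t)=0$ for all $t\ge\min Z$, which contradicts (P1).

\begin{lemma}
\label{path}
{\rm(a)} Let $u=c$ be an integer for which some $\kappa$ is admissible. Then there is a smallest admissible $\kappa$, and for it either $m=0$ or $Z=\{c,c+1\}$. If $c\ge0$, there is also a largest one, and for it $Z=\{c-1,c\}$.

{\rm(b)} For every $\bar u\in[-1,u^*]$ there is an admissible pair with $u\le\bar u$ such that $m=0$ or $u=\bar u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}(b), $\Phi$ depends continuously on $(u,\kappa)$ in the uniform norm on $\cT$. Hence the set of admissible pairs is closed. (If $u_i$ tends to an integer $u$, then $u\in\{\lfloor u_i\rfloor,\lceil u_i\rceil\}$ for large $i$.) The inequalities $m\le0$, $\Phi_g\ge0$ and $\Psi(\lfloor u\rfloor)>0$ give $\kappa\ge0$. For $u>-1$ the condition $\Phi(-1)\ge\Phi(0)$ gives
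$$
\kappa\le\frac{\Phi_g(-1)-\Phi_g(0)}{\Psi(-1)-\Psi(0)},
$$
and the right-hand side is bounded on $[-1,u^*]$ by continuity.

(a) The extreme values of $\kappa$ exist by the above. Suppose that $m<0$ and $c+1\notin Z$. Then $\min_{c<t\le\infty}\Phi(t)>m$. Since $\Psi$ is bounded and decreasing on $\cT$, replacing $\Phi$ by $\Phi+\varepsilon\Psi$ with small $\varepsilon>0$ preserves admissibility. So $\kappa$ is not the smallest.

Suppose that $c\ge0$ and $c-1\notin Z$. Then $\Phi$ is strictly decreasing on $\{-1,\dots,c\}$, and replacing it by $\Phi-\varepsilon\Psi$ preserves admissibility. So $\kappa$ is not the largest.

(b) The pair $(-1,\kappa)$ is admissible for large $\kappa$, because for $0\le t\le\infty$
$$
\Phi(t)-\Phi(-1)\ge\kappa\,[\Psi(-1)-\Psi(0)]-\Phi_g(-1).
$$
Therefore there is a largest $u\le\bar u$ which belongs to an admissible pair. Assume that $u<\bar u$ and that $m<0$ for all admissible pairs with this $u$. Put $c=\lfloor u\rfloor$. We can choose an admissible $\kappa$ with $Z=\{c,c+1\}$, by (P1) if $u$ is not an integer and by part (a) if it is. Then
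\begin{equation}
\label{strict}
\Phi(-1)>\dots>\Phi(c)=\Phi(c+1)<\min_{c+2\le t\le\infty}\Phi(t).
\end{equation}
For $u'$ slightly larger than $u$ define $\kappa'$ by the equation $\Phi(c)=\Phi(c+1)$. This is possible since $\Psi(c)>\Psi(c+1)$, and $\kappa'\to\kappa$ as $u'\downarrow u$. The strict inequalities in (\ref{strict}) persist. So $(u',\kappa')$ is admissible, which contradicts the choice of $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
\label{proof1}

\textit{Lower bound.} Take the pair given by Lemma~\ref{path}(b) with $\bar u=u^*$. Either $m=0$ or $\theta_u=1$, and in both cases $\E\Phi(T_u)=\theta_um=m$. So (\ref{lagr}) becomes
\begin{equation}
\label{gap}
\E g(W)-G(u)=\E[\Phi(T)-m]\ge0.
\end{equation}
Suppose that equality holds. Then $\Phi(T)=m$ almost surely, so $T\ge\min Z$. By (P2) we have $m<0=\Phi(\infty)$, and thus $T$ is concentrated on $Z$. By (P1) and the uniqueness of the root of (\ref{tune}), $T=T_{u^*}$.

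We have shown that every law $T\ne T_{u^*}$ on $\cT$ with $w_\infty(T)=w$ is strictly worse than some law of the path. This applies also to the laws of the path themselves. Hence the continuous function $G$ can attain its minimum over $[-1,u^*]$ only at $u^*$, and
\begin{equation}
\label{lower}
\E g(W)>G(u^*)\quad\text{whenever } T\ne T_{u^*}.
\end{equation}

\textit{Upper bound.} Let $T\ge1$, as it is for a renovation law. Apply Lemma~\ref{path}(b) with $\bar u=1$. Since $\min Z\le1\le T$, property (P2) gives $m<0$, and therefore $u=1$. Decrease $\kappa$ until $\Phi(1)=0$. This adds a positive multiple of $\Psi$ to $\Phi$, so $\Phi$ remains nonincreasing on $\{-1,0,1\}$. By Lemma~\ref{shape}(b), $\Phi(t)\le0$ for $t\ge1$, while $\E\Phi(T_1)=0$. Now (\ref{lagr}) gives $\E g(W)\le G(1)$.

Taking $g(x)=\one\{x\ge n\}$ with $n\ge2$ proves the statements about $W$, since for $n\le1$ the three probabilities coincide. The statements about $L$ follow from (\ref{timeav}). For strictness notice that the function $\Prob\{1+x+A^e\ge n\}$ is not constant on $x\ge1$ when $n\ge3$. \qed

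\medskip
The two bounds can be far apart. Let $\rho>1$. For the total law $\theta_1\ge1-w$ and $\E W\ge\theta_1(\E W+\rho-1)$. For the regular law stationarity and Jensen's inequality give $u^*-\rho=\E(T-Y)^+\ge w\,\E(\rho-A)^+$. Using Kingman's bound $\E W\le\mathrm{Var}(A-T)/(2\E[T-A])$ \cite{Kingman}, we obtain
$$
\E W^{\tot}\ge\frac{(1-w)(\rho-1)}{w},\qquad
\E W^{\reg}\le\frac{\rho+1/4}{2w\,\E(\rho-A)^+}.
$$
Thus for fixed $w$ and $\rho\to\infty$ the ratio $\E W^{\tot}/\E W^{\reg}$ grows at least like $\sqrt\rho$.

\subsection{Waiting time}

Let $\omega$ be the stationary waiting time of a customer who is eventually served. Little's law does not give $\E\omega$, because the lost customers wait too.

\begin{corollary}
For $N=\infty$ and every stable renovation law,
\begin{equation}
\label{wait}
\lambda\,\E\omega=\E\bigl[W-\beta_0\one\{W=1\}\bigr]+(1-\beta_0-\beta_1)w.
\end{equation}
Among the stable laws with a given loss probability $\pi\in(\pi_-,\pi_+)$, the regular law is the unique minimizer of $\E\omega$ and the total law is a maximizer.
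\end{corollary}

\begin{proof}
Cut out the idle periods together with the arrivals which end them. What remains is a Poisson flow and service completions at the multiples of $d$. At each completion the first $T$ waiting customers (all of them, if there are fewer) leave the queue, and the last of these is served. If nobody is waiting, the next served customer has $\omega=0$.

Consider the completion at time $0$ in the stationary regime. Let $K_t$ be the number of customers who arrived before $-t$ and are waiting just before $0$. It does not depend on the arrivals after $-t$. A customer arriving at $-t$ is still waiting after $0$ if and only if $K_t\ge T$. So, by Mecke's formula for the Poisson process,
$$
\E W=\lambda\int_0^\infty\Prob\{K_t\ge T\}\,dt.
$$
The event $\omega>t$ occurs if and only if either $K_t\ge T$, or $1\le K_t<T$ and nobody arrives in $(-t,0)$. Therefore
$$
\lambda\,\E\omega=\E W+\int_0^\infty\lambda e^{-\lambda t}\,\Prob\{1\le K_t<T\}\,dt.
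$$
By conditioning on the last arrival before $0$, we see that the integral equals
$$
\Prob\{2\le Y\le T\}=w-\Prob\{Y\le1\}=w-(\beta_0+\beta_1)w-\beta_0\Prob\{W=1\}.
$$
This proves (\ref{wait}). The function $g(x)=x-\beta_0\one\{x=1\}$ is strictly increasing, so the bounds of Subsection~\ref{proof1} apply to it.
\end{proof}

\section{Finite capacity}

\subsection{Large capacity}

By continuity alone, the regular law is nearly optimal when $N$ is large. The strict inequalities (\ref{strict}) give more: it is exactly optimal. The theorem covers each moment $\E L^k$, $k\ge1$, and each probability $\Prob\{L\ge n\}$, $n\ge3$.

\begin{theorem}
\label{th2}
Let $\rho>0$ and $\pi_-<\pi<\pi_+$, and let $f\in\cG$ be non-constant on $\{2,3,\dots\}$. There is $N_0=N_0(\rho,\pi,f)$ such that the following holds in the $M/D/1/N$ queue for every $N\ge N_0$. Exactly one regular law has the loss probability $\pi$, and it is the unique minimizer of $\E f(L)$ among all renovation laws with this loss probability.
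\end{theorem}

\begin{proof}
Let $w$ and $u^*$ be as in the previous section. Denote the function $g$ of (\ref{timeav}) by $g_N$, and keep the letter $g$ for $N=\infty$. Then $g_N\uparrow g$, and $g\in\cG$ is not constant on $\{1,2,\dots\}$. The function $w_N(\langle u\rangle)$ is continuous in $u\ge1$, as the chain is finite with one recurrent class. It converges to $w_\infty(\langle u\rangle)$, which crosses the level $w$ strictly at $u^*$. So for large $N$ a regular law with the loss probability $\pi$ exists.

Suppose that the theorem fails. Then for infinitely many $N$ there are two different renovation laws $T^{(N)}$ and $T'^{(N)}=\langle u_N\rangle$, both with $w_N=w$, such that
\begin{equation}
\label{contra}
\E g_N(W^{(N)})\le\E g_N(W'^{(N)}).
\end{equation}
Pass to a subsequence along which both laws converge. By Lemma~\ref{basic}(b) both limits have $w_\infty=w$, so they are stable and $u_N\to u^*$. Inequality (\ref{contra}) passes to the limit, and (\ref{lower}) shows that $T^{(N)}\to T_{u^*}$ as well. We may also assume that $\lfloor u_N\rfloor=c$ is constant. Then $c\le u^*\le c+1$.

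Consider the limiting system, with $N=\infty$ and $T=T_{u^*}$. Every admissible pair has $\min Z\le\lfloor u^*\rfloor\le T$, so $m<0$ by (P2). By Lemma~\ref{path}(b) there is an admissible pair with $u=u^*$. We can choose its $\kappa$ so that $Z=\{c,c+1\}$, by (P1) if $u^*$ is not an integer and by Lemma~\ref{path}(a) if $u^*$ equals $c$ or $c+1$. Thus (\ref{strict}) holds.

For finite $N$ put $\Phi^{(N)}=\Phi^{(N)}_{g_N}-\kappa_N\Psi^{(N)}$, with $\kappa_N$ defined by $\Phi^{(N)}(c)=\Phi^{(N)}(c+1)$. By Lemma~\ref{basic}(b), $\kappa_N\to\kappa$ and $\Phi^{(N)}\to\Phi$ uniformly on $\cT$. So for large $N$ the minimum of $\Phi^{(N)}$ over $\cT$ is attained exactly at $c$ and $c+1$. By (\ref{diff}),
$$
\E g_N(W^{(N)})-\E g_N(W'^{(N)})=\E\Phi^{(N)}(T^{(N)})-\min_{\cT}\Phi^{(N)}.
$$
Together with (\ref{contra}) this forces $T^{(N)}$ to be concentrated on $\{c,c+1\}$. Since the two laws have the same $w$, identity (\ref{diff}) also gives $\E\Psi^{(N)}(T^{(N)})=\E\Psi^{(N)}(T'^{(N)})$. As $\Psi^{(N)}(c)>\Psi^{(N)}(c+1)$, the two laws coincide. This is a contradiction.
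\end{proof}

\subsection{Small capacity}

The restriction on $N$ in Theorem~\ref{th2} cannot be dropped for general $f$. Let $N=4$ and $\rho=15$, and put $a=\Prob\{A\le3\}=691e^{-15}$. Notice that $2a^2<\beta_0$.

Under the regular law $q_1=1$ we have $W\le2$, hence $w\ge\beta_0$, and also $\Prob\{W\le1\}\le a$. By monotonicity and continuity some law with $q_0+q_2=1$ has the same $w$. Under that law $\Prob\{W\le1\}\ge q_2$, and so
$$
\beta_0\le w=q_0\Prob\{Y\le1\}+q_2\Prob\{Y\le3\}\le2a\,\Prob\{W\le1\}.
$$
Thus $\Prob\{W\le1\}\ge\beta_0/(2a)>a$. By (\ref{timeav}) this law has a smaller $\Prob\{L\ge3\}$ than the regular law $q_1=1$, at the same loss probability.

\section{Conclusion}

Under Option 1 with constant service times and infinite capacity, no search over the probabilities $q_k$ is needed. One solves the monotone equation (\ref{tune}) and requests at each completion $u^*-1$ removals, rounded at random to one of the two nearest integers. This law is the best for all increasing functions of the number in the system at once, so it is the one to set against a RED scheme with the same loss probability. For a given moment the same recipe, with $w_N$ in place of $w_\infty$, is exactly optimal at large finite capacity.

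The proof of Theorem~\ref{th2} gives no explicit value of $N_0$, and we do not know whether the regular law minimizes the mean number in the system for every $N$. Option 2 of \cite{KR17} is not covered, since its embedded chain is not of the form (\ref{lindley}).

\end{document}
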